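\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}

\title{Probably Approximately Valid Prediction Intervals\\ from a Single Derivative}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kivaranovic, Johnson and Leeb use $n$ holdout observations to choose among $K$
prediction intervals fitted by neural networks. Their main theorem states that
the coverage of the chosen interval, given the data, falls short of its nominal
level by $\epsilon$ or more with probability at most $K\exp(-2\epsilon^2n)$.
Their proof rests on Hoeffding's inequality. We prove the theorem, with the same
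constants and assumptions, without calling on any concentration inequality. The
probability that an interval passes the holdout test is a polynomial in its true
coverage, and differentiating this polynomial once gives the bound. The argument
needs no exponential moment, no relative entropy and no auxiliary parameter. It
also applies when the size of the holdout set is chosen adaptively.
\end{abstract}

\section{Introduction}

A prediction interval (PI) fitted by a neural network need not have the coverage
it was trained for. \citet{KJL20}, henceforth KJL, correct this with holdout
data in two ways. Their Theorem~1 is the usual split conformal guarantee
\citep{Vovk05,Lei18}, applied to a new score. Their Theorem~2 gives the
guarantee that they introduce, which is conditional on the observed data. We
regard the latter as their main theorem, and it is the one whose proof we
simplify.

KJL combine a union bound with the inequality of \citet{Hoeffding63}, so the
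quantitative part of their proof lies inside a citation. The binomial case of
that inequality has many proofs; see \citet{Mulzer18} for a survey. Some
introduce a parameter and then optimize it \citep{Hoeffding63,Chvatal79,IK10}.
Others lose the constant in the exponent, and so do not give the theorem as
stated \citep{SU17,Kuszmaul25}. The simplest route that we know of bounds a
likelihood ratio \citep{Chen13,MMR17}. It produces a relative entropy, which a
second argument must then bound from below by $2\epsilon^2$.

We instead treat the true coverage of an interval as a variable and
differentiate. The formula for the derivative is classical. In the closest
earlier work, \citet[Lemma~1]{Vovk12} writes it down while proving conditional
validity of split conformal prediction. He uses only its sign, and then applies
Hoeffding's inequality. Our observation is that the formula, read term by term,
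already gives the exponential bound with the required constant. The idea of
integrating a differential inequality in the success probability is borrowed
from percolation theory \citep{GP97}.

Sections~\ref{sec:pi} and~\ref{sec:net} describe the setting.
Section~\ref{sec:valid} proves the guarantees of KJL in their original order.
The simplified proof is in Section~\ref{sec:pav}, which does not depend on
Section~\ref{sec:avg}. Section~\ref{sec:disc} compares it with the earlier
arguments.

\subsection{Prediction Intervals}\label{sec:pi}

The data $D$ consist of i.i.d.\ pairs $(X_i,Y_i)$ in $\RR^d\times\RR$, and
$(X,Y)$ is one further independent pair from the same, arbitrary, distribution.
Fix $\alpha\in(0,1)$. A PI assigns to each $x$ an interval $\Gamma(x)$ computed
from $D$. Its coverage given the data is
\[
  p(\Gamma|D)=\PP(Y\in\Gamma(X)\mid D).
\]
The two notions of validity used by KJL concern the mean and the lower tail of
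this random variable.

\begin{definition}
$\Gamma$ has \emph{average coverage} if $\PP(Y\in\Gamma(X))\ge1-\alpha$.
\end{definition}

\begin{definition}
$\Gamma$ is \emph{probably approximately valid (PAV)} if, given
$\epsilon,\delta>0$, we have
$\PP(p(\Gamma|D)\ge1-\alpha-\epsilon)\ge1-\delta$ once the sample size exceeds
some $n_0(\epsilon,\delta)$.
\end{definition}

\subsection{Comments on the networks}\label{sec:net}

The data are split in advance into a training set $D_1$ and a holdout set $D_2$.
We write $n=|D_2|\ge1$, which is $n_2$ in KJL, and number the holdout pairs
$1,\dots,n$. For a level $\tau$, a network fitted on $D_1$ with a quantile loss
returns functions $l_\tau\le m_\tau\le u_\tau$, and hence a candidate interval
$I_\tau(x)=[l_\tau(x),u_\tau(x)]$. The level $\tau=0$ stands for the fallback
$I_0(x)=\RR$.

Neither the loss nor the architecture matters below. We use only that the
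outputs are measurable functions of $D_1$ and $x$. Any independent randomness
used in training is counted as part of $D_1$.

\section{Validity of the PIs}\label{sec:valid}

\subsection{Average Coverage}\label{sec:avg}

We include this result for completeness. Its proof is the standard counting
argument \citep{Vovk05}, and we claim no improvement on it.

Fix $\tau>0$ and drop it from the notation. For $0\le c<\infty$ let
\[
  \Gamma^c(x)=\bigl[\,m(x)-c(m(x)-l(x)),\ m(x)+c(u(x)-m(x))\,\bigr],
\]
and let $\Gamma^\infty(x)=\RR$. The score of $(x,y)$ is the least
$c\in[0,\infty]$ with $y\in\Gamma^c(x)$. It agrees with the formula of KJL
whenever their denominators are nonzero. Put $k=\lceil(1-\alpha)(n+1)\rceil$,
and let $\hat c$ be the $k$th smallest holdout score, or $\infty$ if $k=n+1$.

\begin{theorem}[KJL, Theorem 1]\label{thm:avg}
$\PP(Y\in\Gamma^{\hat c}(X))\ge1-\alpha$.
\end{theorem}

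\begin{proof}[Proof of Theorem \ref{thm:avg}]
Consider the $n+1$ scores of the holdout pairs and of $(X,Y)$. Call one of them
low if fewer than $k$ scores are strictly smaller. The first $k$ in sorted order
are low. The scores are i.i.d.\ given $D_1$, so by symmetry the score of $(X,Y)$
is low with probability at least $k/(n+1)\ge1-\alpha$. When it is low, it is at
most $\hat c$, and so $Y\in\Gamma^{\hat c}(X)$.
\end{proof}

\subsection{PAV}\label{sec:pav}

Let $G_K\subset(0,1)$ be a grid of $K$ levels, possibly depending on $D_1$. We
say that the candidate $I_\tau$ \emph{passes} if $Y_i\in I_\tau(X_i)$ for at
least $(1-\alpha)n$ of the holdout pairs. Algorithm~\ref{alg:pav} restates the
selection rule of KJL.

\begin{algorithm}[ht]
\caption{Selection on the holdout set (KJL, Algorithm 2)}\label{alg:pav}
\begin{algorithmic}
\STATE \textbf{Input:} $D_2$ and the candidates $I_\tau$, $\tau\in G_K$.
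\STATE \textbf{Set:} $\hat\tau=$ the largest $\tau\in G_K$ for which $I_\tau$
passes, or $\hat\tau=0$ if there is none.
\STATE \textbf{Return:} $I_{\hat\tau}$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[KJL, Theorem 2]\label{thm:pav}
For every $\epsilon>0$, the output of Algorithm~\ref{alg:pav} satisfies
\[
  \PP\bigl(p(I_{\hat\tau}|D)\le1-\alpha-\epsilon\bigr)\le K\exp(-2\epsilon^2n).
\]
\end{theorem}

Thus $I_{\hat\tau}$ is PAV, and $n\ge\log(K/\delta)/(2\epsilon^2)$ holdout pairs
suffice. The candidates need not be nested.

\begin{proof}[Proof of Theorem \ref{thm:pav}]
Put $a=1-\alpha$ and condition on $D_1$. Each candidate then has a fixed
coverage $p_\tau=\PP(Y\in I_\tau(X)\mid D_1)$, and
$p(I_{\hat\tau}|D)=p_{\hat\tau}$ because $(X,Y)$ is independent of $D$. A
candidate with coverage $t$ passes with probability
\[
  F(t)=\sum_{an\le j\le n}\binom nj t^j(1-t)^{n-j}.
\]
For $0<t<a$, every term has $j-nt\ge n(a-t)>0$, while $t(1-t)\le1/4$. Therefore
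\begin{equation}\label{eq:key}
  F'(t)=\sum_{an\le j\le n}\frac{j-nt}{t(1-t)}\binom nj t^j(1-t)^{n-j}
  \ \ge\ 4n(a-t)F(t).
\end{equation}
This says that $F(t)e^{2n(a-t)^2}$ has a nonnegative derivative on $(0,a)$. On
$[0,a]$ it is therefore at most its final value $F(a)\le1$. So a candidate with
coverage at most $a-\epsilon$ passes with probability at most
$e^{-2n\epsilon^2}$. Since $p_0=1$, the event $p_{\hat\tau}\le a-\epsilon$
requires some such candidate to pass, and there are at most $K$ of them. Add
their probabilities and average over $D_1$.
\end{proof}

Average coverage follows at a stricter level, by the same deduction as in KJL.

\begin{corollary}[KJL, Corollary 1]
Let $0<\epsilon<\alpha$ and $b=1-\alpha+\epsilon/2$, and suppose that
$n\ge2\epsilon^{-2}\log(2Kb/\epsilon)$. If Algorithm~\ref{alg:pav} is run at
level $\alpha-\epsilon$, then $\PP(Y\in I_{\hat\tau}(X))\ge1-\alpha$.
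\end{corollary}

Indeed, Theorem~\ref{thm:pav} with $(\alpha-\epsilon,\epsilon/2)$ in place of
$(\alpha,\epsilon)$ gives
$\PP(p_{\hat\tau}\le b)\le Ke^{-n\epsilon^2/2}\le\epsilon/(2b)$. Hence the mean
of $p_{\hat\tau}$ is at least $b(1-\epsilon/(2b))=1-\alpha$.

\subsection{Discussion of contributions}\label{sec:disc}

Conditioning on $D_1$ and adding over the candidates are steps that we share
with KJL. What changes is the estimate for a single candidate. That estimate is
the classical binomial tail bound of \citet{Okamoto59} and \citet{Hoeffding63},
and our contribution concerns only its proof. Write $S$ for the number of
holdout pairs that the candidate covers, and $t$ for its coverage.

With its citation written out, the proof of KJL applies Markov's inequality to
$e^{\lambda S}$, factors the expectation, bounds $\log(1-t+te^\lambda)$ by a
second-order Taylor expansion, and chooses $\lambda$. None of these steps occurs
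above.

The likelihood ratio proof, as presented by \citet[Section~3.4]{Mulzer18}, is
shorter. It forms the ratio of the laws with success probabilities $a$ and $t$,
shows that this ratio increases with $S$, evaluates it at $S=an$, and sums over
the tail. The result is $F(t)\le\exp(-n\,\mathrm{kl}(a,t))$, where
\[
  \mathrm{kl}(a,t)=a\log\frac at+(1-a)\log\frac{1-a}{1-t}.
\]
The proofs of \citet{Chvatal79} and \citet{IK10} arrive at the same expression.
To reach Theorem~\ref{thm:pav} one still needs Pinsker's inequality
$\mathrm{kl}(a,t)\ge2(a-t)^2$, whose quickest proof differentiates in $t$ and
uses $t(1-t)\le1/4$. In~\eqref{eq:key} those two operations are applied to $F$
itself. The whole estimate then costs about as much as the last step of the
likelihood ratio route, and the steps before it are no longer needed. No
strength is lost either: keeping $t(1-t)$ in~\eqref{eq:key} and integrating
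$F'/F$ returns the exponent $n\,\mathrm{kl}(a,t)$.

The ingredients are not ours. The equality in~\eqref{eq:key} appears, for the
lower tail, in \citet{Vovk12}. The inequality could also be deduced from the
steepness theorem of \citet{GP97}, which bounds the logarithmic derivative of
the probability of an increasing event by means of the mean Hamming distance to
that event. Their proof uses the FKG inequality, whereas a holdout test needs
only a comparison of terms. We know of no earlier proof of a coverage guarantee
along these lines, although so short a derivation of the binomial bound may well
have been noticed before.

Finally, \eqref{eq:key} uses nothing about the binomial coefficients except that
they are nonnegative and free of $t$. This gives more than KJL state. Suppose
that holdout pairs keep arriving, and let $\hat\tau_r$ be the level selected
from the first $r$ of them. Then
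\begin{equation}\label{eq:seq}
  \PP\bigl(p_{\hat\tau_r}\le1-\alpha-\epsilon\ \text{ for some }r\ge n\bigr)
  \le K\exp(-2\epsilon^2n).
\end{equation}
To see this, fix $M\ge n$ and let $F(t)$ now be the probability that a candidate
with coverage $t$ passes at some size $r\in\{n,\dots,M\}$. Split this event
according to the sequence of hits and misses up to the first such $r$. This
writes $F(t)$ as a finite sum of terms $t^j(1-t)^{r-j}$ with $r\ge n$ and
$j\ge ar$. For $0<t<a$ each term has $j-rt\ge n(a-t)$, so again
$F'(t)\ge4n(a-t)F(t)$. The proof of Theorem~\ref{thm:pav} continues unchanged,
and letting $M\to\infty$ gives~\eqref{eq:seq}. Bounds of this kind are known,
and are usually derived from a maximal inequality for supermartingales
\citep{Howard20}.

\section{Conclusion}

Below the nominal level, the probability of passing a holdout test grows quickly
with the true coverage, and at the nominal level it is still at most one. It
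must therefore be exponentially small for any interval that undercovers by
$\epsilon$. One derivative makes this precise and proves the PAV theorem of KJL
in full.

\end{document}
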